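# A SHORT PROOF THAT CALMNESS IS EQUIVALENT TO EXACT PENALIZATION IN VECTOR SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of a theorem of X. X. Huang on cone-constrained vector set-valued problems. The theorem states that, at a local (weakly) efficient solution pair near which some penalty function is bounded below, local calmness is equivalent to local exact penalization. The proof rests on one pointwise equivalence, uses no scalarization, and gives an explicit penalty threshold. The same lemma yields Huang's global equivalences under his boundedness and external stability assumptions.

**Key words:** *set-valued optimization, calmness, exact penalty function, efficient solution*

**Mathematics Subject Classification:** *90C29, 90C46*

## 1 Introduction

An exact penalty function turns a solution of a constrained problem into a solution of a single penalized problem. Calmness limits the gain available from a small perturbation of the constraints (see [2]). Burke [1] proved that the two properties are equivalent for scalar problems. The equivalence was later obtained for vector problems in [6] and for scalar set-valued problems in [4]. Huang [5] treated vector set-valued problems with a general rate function $\sigma$. His main result is the local equivalence [5, Theorem 3.1], whose global counterpart is [5, Theorem 4.2].

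The only proof we know in this generality is that of [5]. It treats each implication by a sequence of counterexamples. The harder implication uses a nonlinear scalarizing function to show that the constraint violations tend to zero, then selects nearly optimal perturbations and compares quotients. This work is repeated for the global theorem, and the local efficient case is left to analogy.

We replace these steps by one observation: *weak exactness is the calmness inequality with the restriction $0<\|z\|<\delta$ on the perturbation removed*. One implication is then immediate. For the other, efficiency covers $z=0$ and the lower bound covers $\|z\|\ge\delta$. No external result is used.

The ingredients have scalar precedents.

- Passing between perturbations and the distance penalty is the idea of Burke [1, Theorem 1.1]; see also [7, Theorem 3.2].
- Dolgopolik [3, Theorems 2.12 and 2.13] does this for strictly increasing, right-continuous rates and lower semicontinuous objectives, separating small from large violations.
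- Excluding large perturbations by a lower bound occurs in [5] and in augmented Lagrangian theory (cf. [8, Theorem 11.61]).
- Raising the parameter to exclude infeasible ties is standard (see, e.g., [7, Theorem 3.1]).

Our contribution is to carry these ideas out directly in the cone order, in one lemma that serves the local, global, efficient and weakly efficient cases.

Section 2 fixes the setting. Section 3 proves the lemma and the local theorem, and Section 4 deduces the global theorems.

## 2 Problems, Definitions and Notation

Let $X,Y,Z$ be normed spaces and let $X_1\subset X$ be nonempty and closed. Let $C\subsetneq Y$ and $D\subset Z$ be closed convex cones, and fix $e\in\operatorname{int}C$. Let $F:X_1\to2^Y$ have nonempty values and let $G:X_1\to 2^Z$ have nonempty compact values. For $z\in Z$, put
$$X_z=\{x\in X_1: G(x)\cap(z-D)\neq\emptyset\},$$
and assume $X_0\ne\emptyset$. The problem under study is
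$$\text{(CVSO)}\qquad C\text{-}\min\ F(x)\quad\text{s.t.}\quad x\in X_0 .$$
Its perturbation by $z$ has feasible set $X_z$. The image of a set under a set-valued map means the union of the values.

Write $u\le v$ if $v-u\in C$, and $u<v$ if $v-u\in\operatorname{int}C$. A chain of such inequalities is strict if one link is strict. Each $y\in Y$ satisfies $-te\le y\le te$ for large $t$. To treat both kinds of solution together, put
$$K=C\setminus\{0\}\ \text{ (efficient case)},\qquad K=\operatorname{int}C\ \text{ (weakly efficient case)}.$$
In both cases $\operatorname{int}C\subset K\subset C$.

Let $\sigma:[0,+\infty)\to[0,+\infty]$ be nondecreasing and upper semicontinuous, with $\sigma(t)=0$ exactly when $t=0$. In particular, $\sigma$ is finite near $0$. For $r>0$, the penalty problem $(PP_r)$ is to minimize over $X_1$ the map
$$P_r(x)=F(x)+r\sigma(p(x))e,\qquad p(x)=\inf\{\|g+d\|:g\in G(x),\ d\in D\}.$$
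An expression $y+(+\infty)e$ lies below no point of $Y$, so we take $P_r(x)=\emptyset$ when $\sigma(p(x))=+\infty$.

For $x\in X_1$, we have $x\in X_z$ exactly when $z\in G(x)+D$. This set is closed, being the sum of a compact set and a closed set. Hence $p(x)=0$ if and only if $x\in X_0$, and $P_r=F$ on $X_0$. Moreover, $p(x)=\inf\{\|z\|:x\in X_z\}$, and therefore
$$\sigma(p(x))=\inf\{\sigma(\|z\|):x\in X_z\}.\tag{2.1}$$
Here "$\le$" holds by monotonicity of $\sigma$, and "$\ge$" by upper semicontinuity at $p(x)$.

**Definition 2.1.** Given $S\subset X_1$ and $\bar y\in Y$, we name three conditions, in which $M,\delta,r,r_0>0$ and $m_0\in\mathbb R$:

- $\mathrm{Calm}(M,\delta)$: $\ y+M\sigma(\|z\|)e\not<\bar y$ whenever $0<\|z\|<\delta$ and $y\in F(S\cap X_z)$;
- $\mathrm{Exact}(r)$: $\ P_r(S)\cap(\bar y-K)=\emptyset$;
- $\mathrm{Bound}(r_0,m_0)$: no $w\in P_{r_0}(S)$ satisfies $w<m_0e$.

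These conditions persist when $S$ or $\delta$ is made smaller.

**Definition 2.2.** Let $\bar x\in X_0$ and $\bar y\in F(\bar x)$.

(i) $(\bar x,\bar y)$ is a *local (weakly) efficient solution pair* of (CVSO) if $F(X_0\cap U)\cap(\bar y-K)=\emptyset$ for some neighbourhood $U$ of $\bar x$. It is such a pair of $(PP_r)$ if $\mathrm{Exact}(r)$ holds on $X_1\cap U$ for some neighbourhood $U$ of $\bar x$.

(ii) (CVSO) is *locally $\sigma$-calm* at $(\bar x,\bar y)$ if $\mathrm{Calm}(M,\delta)$ holds on $X_1\cap U$ for some $M,\delta>0$ and some neighbourhood $U$ of $\bar x$.

**Remark 2.3.** This is the setting of [5], with two conventions made explicit.

(i) The normalization $\sigma(0)=0$ is used tacitly in [5]. Without it, a local weakly efficient pair would never satisfy $\bar y\in P_r(\bar x)$.

(ii) In [5], local calmness asks for an $M>0$ such that
$$\left[\frac{F(x_n)-\bar y}{\sigma(\|z_n\|)}+Me\right]\cap-\operatorname{int}C=\emptyset$$
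along all sequences with $0\ne z_n\to0$, $x_n\in X_{z_n}$ and $x_n\to\bar x$. As in the proofs there, this is understood for all large $n$. Definition 2.2(ii) implies it, after division by $\sigma(\|z_n\|)$. Conversely, if no $U,\delta$ work for this $M$, then violations with $\|x_n-\bar x\|<1/n$ and $0<\|z_n\|<1/n$ contradict the sequential condition.

## 3 Local Calmness and Local Exact Penalization

In this section, we prove the main theorem. The following lemma contains the whole argument.

**Lemma 3.1.** *Fix $S\subset X_1$ and $\bar y\in Y$.*

(a) *$\mathrm{Exact}(r)$ implies $\mathrm{Calm}(r,\delta)$ for every $\delta>0$.*

(b) *Suppose that $F(S\cap X_0)\cap(\bar y-K)=\emptyset$, and that $\mathrm{Bound}(r_0,m_0)$ and $\mathrm{Calm}(M,\delta)$ hold with $\sigma(\delta)<+\infty$. Let $b\ge0$ satisfy $\bar y\le(m_0+b)e$. Then $\mathrm{Exact}(r)$ holds for every*
$$r>\rho:=\max\Big\{M,\ r_0+\frac{b}{\sigma(\delta)}\Big\}.$$

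*Proof.* Let $x\in S$ and $y\in F(x)$. The set $\{t\in\mathbb R:y+te<\bar y\}$ is open, and with any number it contains all smaller ones. So it contains the infimum of a subset of $[0,+\infty]$ exactly when it contains a member of that subset. By (2.1), for every $r>0$,
$$y+r\sigma(p(x))e<\bar y\iff y+r\sigma(\|z\|)e<\bar y\ \text{ for some } z \text{ with } x\in X_z.\tag{3.1}$$
Since $\operatorname{int}C\subset K$, the implication "$\Leftarrow$" proves (a).

For (b), no $z$ can satisfy the right side of (3.1) with $r=\rho$:

- $z=0$ is excluded by the hypothesis on $F(S\cap X_0)$.
- $0<\|z\|<\delta$ is excluded by $\mathrm{Calm}(M,\delta)$, as $\rho\ge M$.
- $\|z\|\ge\delta$ gives $\rho\sigma(\|z\|)\ge r_0\sigma(p(x))+b$, hence $y+r_0\sigma(p(x))e<\bar y-be\le m_0e$. This is excluded by $\mathrm{Bound}(r_0,m_0)$.

Thus $y+\rho\sigma(p(x))e\not<\bar y$.

Now suppose that $y+r\sigma(p(x))e\in\bar y-K$ for some $r>\rho$. By hypothesis $x\notin X_0$, so $0<\sigma(p(x))<+\infty$. Then $y+\rho\sigma(p(x))e<y+r\sigma(p(x))e\le\bar y$, a contradiction. □

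**Theorem 3.2** ([5, Theorem 3.1])**.** *Let $(\bar x,\bar y)$ be a local (weakly) efficient solution pair of (CVSO). Suppose that $\mathrm{Bound}(r_0,m_0)$ holds on $X_1\cap U_0$ for some $r_0>0$, $m_0\in\mathbb R$ and neighbourhood $U_0$ of $\bar x$. The following are equivalent:*

(i) *(CVSO) is locally $\sigma$-calm at $(\bar x,\bar y)$;*

(ii) *for some $\bar r>r_0$ and all $r\ge\bar r$, $(\bar x,\bar y)$ is a local (weakly) efficient solution pair of $(PP_r)$.*

*Proof.* (i)$\Rightarrow$(ii) Choose one neighbourhood $U\subset U_0$ of $\bar x$ on which both (weak) efficiency and $\mathrm{Calm}(M,\delta)$ hold, with $\delta$ so small that $\sigma(\delta)<+\infty$. Apply Lemma 3.1(b) to $S=X_1\cap U$ with $b$ large, and take $\bar r=\rho+1$.

(ii)$\Rightarrow$(i) Apply Lemma 3.1(a) with $r=\bar r$. □

The next example shows that the threshold $\rho$ cannot be lowered in general.

**Example 3.3.** Let $X=X_1=Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $e=1$ and $\sigma(t)=t$. Given $M,\delta,r_0,b>0$, put
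$$F(x)=\{Mx\},\quad G(x)=\{-x\}\quad(x\le0),$$
$$F(x)=\{-b-r_0\delta\},\quad G(x)=\{\delta\}\quad(x>0).$$
Then $X_0=\{0\}$. For $(\bar x,\bar y)=(0,0)$, both $\mathrm{Calm}(M,\delta)$ and $\mathrm{Bound}(r_0,-b)$ hold near $0$. The penalized value is $(r-M)|x|$ for $x\le 0$ and $(r-r_0)\delta-b$ for $x>0$. So $(0,0)$ solves $(PP_r)$ locally exactly when $r\ge\rho$.

**Remark 3.4.** (i) The lower bound is necessary for exactness, since $\mathrm{Exact}(r)$ implies $\mathrm{Bound}(r,m_0)$ whenever $m_0e\le\bar y$.

(ii) In the weakly efficient case, the last paragraph of the proof of Lemma 3.1 can be omitted, and every $r\ge\rho$ works. That case therefore needs neither compactness of $G(x)$ nor closedness of $D$.

**Remark 3.5.** Lemma 3.1 gives one parameter and one neighbourhood for any family of pairs $(\bar x,\bar y)$ that share $U,M,\delta$ and $b$. The variant [5, Theorem 3.4] asserts this without assuming common neighbourhoods. We do not claim that variant, because it fails as printed.

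To see this, take $X=Z=\mathbb R$, $X_1=[0,1]$, $D=\{0\}$, $G\equiv\{0\}$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, and
$$F(0)=\{(s,-s):0<s\le1\},\qquad F(x)=\{(x,-2x)\}\quad(x>0).$$
Calmness is vacuous, $P_r=F$, $\mathrm{Bound}(r_0,0)$ holds, and $(s,-s)\le e$. Each pair $(0,(s,-s))$ is efficient on $[0,s/2)$. However, $(x,-2x)<(s,-s)$ for $s=3x/2$, so no single neighbourhood of $0$ serves all the pairs.

## 4 Global Calmness and Exact Penalization

In this section, we apply Lemma 3.1 with $S=X_1$. For $A\subset Y$, a point $v\in Y$ is called

1. an *infimum point* of $A$ if $v\in\operatorname{cl}A$ and $A\cap(v-(C\setminus\{0\}))=\emptyset$;
2. an *efficient point* of $A$ if $v\in A$ and $A\cap(v-(C\setminus\{0\}))=\emptyset$;
3. a *weakly efficient point* of $A$ if $v\in A$ and $A\cap(v-\operatorname{int}C)=\emptyset$.

For $i=1,2,3$, let $V_i(z)$ and $V_i^\sigma(r)$ be the sets of points of type $i$ of $F(X_z)$ and $P_r(X_1)$, respectively. Put $V_i=V_i(0)$.

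In [5], the empty set also has the infimum point $+\infty$, and a set containing points below $-te$ for every $t$ has the infimum point $-\infty$. Neither matters here. The point $+\infty$ arises only when $X_z=\emptyset$, and it violates no calmness inequality. Under $\mathrm{Bound}(r_0,m_0)$ on $X_1$, no $y\in F(X_z)$ satisfies $y+r_0\sigma(\|z\|)e<m_0e$, so $-\infty$ does not arise for small $\|z\|$.

**Definition 4.1.** The problem perturbed by $z$ is *externally stable of type $i$* if $F(X_z)\subset V_i(z)+C$.

These are the three stability notions of [5, Definition 4.1]. That definition prints $V_i$ for $V_i(z)$, but the proof following it uses $V_i(z)$.

**Theorem 4.2.** *Let $i\in\{1,2,3\}$. Suppose that $\mathrm{Bound}(r_0,m_0)$ holds on $X_1$, and that the perturbed problems are externally stable of type $i$ for all small $\|z\|$. Let $B\subset V_i$ and $M_0\in\mathbb R$ satisfy $\bar y\le M_0e$ for all $\bar y\in B$. The following are equivalent:*

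(i) *there are $M,\delta>0$ such that $v+M\sigma(\|z\|)e\not<\bar y$ whenever $\bar y\in B$, $0<\|z\|<\delta$ and $v\in V_i(z)$;*

(ii) *for some $\bar r>r_0$ and all $r\ge\bar r$, $B\subset V_i^\sigma(r)$.*

*Proof.* Take $K=C\setminus\{0\}$ for $i=1,2$ and $K=\operatorname{int}C$ for $i=3$. For small $\|z\|$,
$$V_i(z)\subset\operatorname{cl}F(X_z),\qquad F(X_z)\subset V_i(z)+C.$$
The set $\{v:v+M\sigma(\|z\|)e<\bar y\}$ is open and stable under subtracting elements of $C$. So it meets $V_i(z)$ exactly when it meets $F(X_z)$. Thus (i) says that $\mathrm{Calm}(M,\delta)$ holds on $X_1$ for all $\bar y\in B$, with some common $M$ and $\delta$.

Since $F(X_0)\subset P_r(X_1)$, a point $\bar y\in V_i$ lies in $V_i^\sigma(r)$ exactly when $\mathrm{Exact}(r)$ holds on $X_1$. Both implications now follow from Lemma 3.1 with $b=\max\{M_0-m_0,0\}$, because $\rho$ does not depend on $\bar y\in B$. □

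For $B=V_i$, statement (i) is type $i$ uniform $\sigma$-calmness, and we obtain [5, Theorems 4.2 and 4.4]. For $B=\{\bar y\}$, the bound $M_0$ exists automatically and (i) is type $i$ $\sigma$-calmness at $\bar y$. This gives [5, Theorem 4.5 and Corollary 4.6].
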